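# GrammarLeader: Online Spectral Learning of Context-Free Grammars from Unparsed Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a probabilistic context-free grammar from a stream of sentences that come without parse trees. The usual tool is EM, which can stop at a local optimum. Spectral methods have needed either the trees or a restricted class of grammars, because the moments of a sentence mix all possible tree shapes. We show that this mixture can be undone by solving linear equations. For an arbitrary grammar with a small random perturbation, and a vocabulary at least as large as the number of categories, we learn the joint distribution of sentences and their hidden bracketings in polynomial time. The resulting online algorithm, `GrammarLeader`, has polylogarithmic log-loss regret when the prior of the root changes arbitrarily. For a fixed prior, a refinement has regret $O(D\log n)$ plus a polynomial independent of $n$, where $D$ is the number of rules.

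## 1 Introduction

In a topic model or a hidden Markov model (HMM), the values of the latent variables are hidden, but the graph that connects them is known. In a probabilistic context-free grammar (PCFG), the graph is hidden too, and it is drawn afresh for every sentence. Learning such a grammar from raw text is a classical problem of unsupervised learning [3].

The standard approach is the inside-outside algorithm, an instance of EM, which can also be run on a stream [6, 17]. It has no global guarantee. Yu et al. [22] proposed replacing online EM with a spectral method and measuring its regret against the global optimum. They treated the single topic model under a squared loss and asked for extensions to richer models. For grammars, even the offline spectral method has been missing. A three-word sentence has two bracketings, and only the sum of their probabilities is observed.

Our starting point is that both bracketings are linear in the same unknown rule tensor, and that the coefficients can be read from two-word sentences. The observed sum is therefore a square linear system. Some condition on the grammar is needed, since worst-case grammars encode parity with noise [15, 18]. We give an explicit one and prove that it holds after a small perturbation, in the sense of smoothed analysis [21].

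We make four contributions. First, sentences of at most three words determine the distribution of all sentences and bracketings of a generic grammar in Chomsky normal form (Theorem 1). Second, the linear systems are polynomially well conditioned near every such grammar. The same holds, using five words, for grammars with separate preterminals (Theorem 2). Third, we obtain a polynomial-time learner whose posterior over bracketings is accurate on every sentence up to a given length (Theorem 3). Finally, we bound the log-loss regret (Theorem 4). To our knowledge, these are the first polynomial-time guarantees for learning generic, ambiguous PCFGs from sentences alone.

## 2 Related Work

Spectral methods learn mixtures, topic models and HMMs under rank conditions [1, 13, 18], and they have been analyzed under smoothing [5]. We borrow from this work the idea of learning parameters only up to a change of basis. Cohen et al. [9] apply it to grammars when the training data include the trees.

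The closest work is that of Hsu, Kakade and Liang [12]. In a related parameterization, they show that PCFG parameters are not identifiable. They also introduce *unmixing*, which separates tree shapes by linear algebra on moments. Their algorithm for constituency grammars requires the two children of a node to be independent and identically distributed given the parent. We allow general binary rules.

Bailly et al. [2] pose learning from sentences as low-rank matrix completion and solve a convex relaxation. Parikh et al. [19] assume that the tree is determined by an observed tag sequence. Clark [7] learns a class of unambiguous grammars. Clark and Fijalkow [8] prove consistency for grammars that have an anchor word for each category and satisfy further structural conditions.

For HMMs, Han et al. [10] attain the optimal prediction risk in time exponential in the number of parameters. Our regret analysis uses the be-the-leader argument [14], as in [22], and the Online Newton Step [11]. Our conditioning proof is in the spirit of pseudospectral shattering [4]. It is self-contained, because our matrices are real and structured.

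## 3 Spectral Method for Grammars

A grammar has $K$ categories and $d$ words. Category $i$ is rewritten as word $a$ with probability $E(i,a)$, and as the pair of categories $(j,k)$ with probability $T_i(j,k)$. These numbers form the *row* $\theta_i$ and sum to one. The root is drawn from a prior $\pi$. We treat two standard forms.

- **Form I (Chomsky normal form).** Every category may use both kinds of rule. We assume $d\ge K$.
- **Form II (separate preterminals).** There are $K_0$ preterminals, which use only word rules, and $K_1$ phrasal categories, which use only binary rules. The root is phrasal. We assume $d>K_0\ge 3K_1$.

Let $D$ be the number of rules that the form permits. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. The letter $C$ denotes absolute constants, which may differ between occurrences. Running time counts real arithmetic operations.

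Let $T(u,v)$ be the vector with entries $u^\top T_iv$. A *bracketing* $\tau$ of a sentence $x$ is an unlabeled binary tree on its words. Set $F(x,\tau)=Ee_a$ if $x$ is the single word $a$. Otherwise, set
$$F(x,\tau)=T\big(F(x',\tau'),F(x'',\tau'')\big)$$
for the two subtrees. The grammar generates $x$ with bracketing $\tau$ with probability $P(x,\tau)=\pi^\top F(x,\tau)$, and $P(x)=\sum_\tau P(x,\tau)$.

For sentences of length $\ell$, let $F_\ell(x)=\sum_\tau F(x,\tau)$ and $M_\ell=\pi^\top F_\ell$. We extend both multilinearly to vectors of words. The *moment* $M_\ell$ is estimated by counting sentences of length $\ell$. We also write $B=\sum_i\pi_iT_i$.

For any invertible $G$, the change of basis
$$(\pi,\;E,\;T)\ \mapsto\ \big(G^\top\pi,\ G^{-1}E,\ G^{-1}T(G\,\cdot,G\,\cdot)\big)$$
replaces $F$ by $G^{-1}F$ and preserves every $P(x,\tau)$. It therefore suffices to find the parameters in one basis. In general one cannot find more. If all parameters are positive, any $G$ near the identity that respects the form and fixes the all-ones vector gives another valid grammar.

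**The solver for Form I.** Take $G=E_0$, the first $K$ columns of $E$. In the new basis, the first $K$ words are the unit vectors, and $B$ is the leading $K\times K$ block of $M_2$. We solve three linear systems in turn, for $E$, $T$ and $\pi$:
$$M_2(e_i,e_a)=e_i^\top BEe_a\qquad(i\le K,\ a\le d),\tag{1}$$
$$M_3(x,y,z)=T(x,y)^\top Bz+x^\top B\,T(y,z)\qquad(x,y,z\in\mathbb R^K),\tag{2}$$
$$M_1(e_i)=\pi_i\qquad(i\le K).\tag{3}$$

**The solver for Form II.** Let $E_0$ be the leading $K_0\times K_0$ block of $E$, and use it as the basis for the preterminals. This identifies $\mathbb R^{K_0}$ with the span of the first $K_0$ words. Write
$$B=\begin{pmatrix}B_0&c^\top\\ b&B_1\end{pmatrix},\qquad b,c\in\mathbb R^{K_1\times K_0}.$$
Choose the phrasal basis so that $b=[I,\,*]$. For $\ell\ge3$, splitting at the root gives
$$M_\ell=\Lambda F_{\ell-1}+\sum_{j=2}^{\ell-2}F_j^\top B_1F_{\ell-j},\tag{4}$$
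where
$$(\Lambda F)(x_1,\dots,x_\ell)=(cx_1)^\top F(x_2,\dots,x_\ell)+F(x_1,\dots,x_{\ell-1})^\top bx_\ell .$$
The solver has six steps. Theorem 2 verifies the rank conditions that they use. A semicolon denotes vertical stacking.

1. Read $B_0$ from $M_2$ and solve for $E$ as in (1).
2. For $y\in\{e_1,e_2\}$, we have $M_3(\cdot,y,\cdot)=[c;F_2(\cdot,y)]^\top[F_2(y,\cdot);b]$. The kernel of this matrix is $\ker b\cap\ker F_2(y,\cdot)$. Find its basis of the form $[*;I]$ by inverting the leading $2K_1\times2K_1$ block. The two kernels span $\ker b$, so solve for the matrix $b=[I,*]$ that annihilates both. The left kernels give $\ker c$ in the same way.
3. Write the bases of $\ker c$ and $\ker b$ in the form $[*;I]$. Let $x_0$ be the first vector of the former, and $z_1,\dots,z_{K_1}$ the first vectors of the latter. The matrix $V$ with columns $F_2(x_0,z_k)$ is given by $V(j,k)=M_3(x_0,z_k,e_j)$. Solve for $c$ and $B_1$ from
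$$M_3(x,x_0,z_k)=(cx)^\top Ve_k,\qquad M_4(x_0,z_j,x_0,z_k)=(V^\top B_1V)(j,k).$$
4. Solve (4) with $\ell=3,4,5$ for $F_2,F_3,F_4$ in turn. Here $F_2$ is the block of $T$ with two preterminal arguments.
5. Solve $F_3(x,y,z)=T(x,F_2(y,z))+T(F_2(x,y),z)$ for the two mixed blocks of $T$. Then solve $F_4=T(x_1,F_3)+T(F_2,F_2)+T(F_3,x_4)$ for the last block.
6. Solve $M_2(x_0,z_k)=\pi^\top Ve_k$ for $\pi$.

With empirical moments, we solve each system $Ay=f$ by $y=(A^\top A)^{-1}A^\top f$, and return zero if the inverse does not exist. The resulting parameters define weights $\hat P(x,\tau)$, which may be signed.

## 4 Online Learning for Grammars

An adversary fixes rows $\theta_i^\circ$ and a sequence of priors $\pi_1,\pi_2,\dots$. The rows are then perturbed once:
$$\theta_i=(1-\sigma)\theta_i^\circ+\sigma\xi_i .$$
The $\xi_i$ are independent, and each is uniform on the simplex of rules permitted for category $i$. We call the result a *$\sigma$-smoothed grammar*. The parameter $\sigma\in(0,1]$ may be inverse-polynomially small.

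Fix $L\ge5$, and let $\mathcal X$ be the set of sentences of at most $L$ words. At time $t$, the agent predicts a distribution $q_t$ on $\mathcal X$. A derivation is then drawn independently from the grammar with prior $\pi_t$. If it yields $x_t\in\mathcal X$, the agent sees $x_t$, but not its tree, and suffers the loss $\ell_t(q_t)=-\log q_t(x_t)$. Otherwise the round is void and the loss is zero.

The *regret* is
$$R(n)=\sum_{t=1}^n\mathbb E[\ell_t(q_t)]-\min_q\sum_{t=1}^n\mathbb E[\ell_t(q)],$$
where the minimum is over all distributions on $\mathcal X$ and the expectations are conditional on the grammar. Let $P_t$ be the sentence probabilities at time $t$. The minimizer is $Q_n\propto\sum_{t\le n}P_t$. This is the true grammar with the average prior $\bar\pi_n$, normalized on $\mathcal X$.

## 5 Algorithm `GrammarLeader`

For a signed weight function $W$ on $\mathcal X$, the distribution $\operatorname{clip}(W)$ draws a length and then the words from left to right. Each choice has probability proportional to the positive part of the total weight of its completions. If all these positive parts vanish, the choice is uniform.

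When $W$ is nonnegative and nonzero, $\operatorname{clip}(W)$ is $W$ normalized. For a weighted grammar, the inside algorithm computes the totals, with the all-ones vector placed at the unspecified positions. So $\operatorname{clip}(\hat P)$ can be evaluated and sampled in polynomial time.

> **Algorithm 1:** `GrammarLeader` at time $t\ge2$
>
> 1. Let $s$ be the largest power of two with $s\le t-1$.
> 2. Solve all systems but the last, using the moments of rounds $1,\dots,s$.
> 3. Solve the last system for the prior, using the moments of rounds $1,\dots,t-1$.
> 4. Predict $q_t=(1-1/t)\operatorname{clip}(\hat P)+1/(t|\mathcal X|)$.
> 5. Observe round $t$ and update the counts.

The first prediction is uniform. In Form I, the algorithm keeps $O(K^3+Kd)$ counters, which is the size of the grammar. It does not need to know $\sigma$.

For a fixed prior, a *refined* variant also learns from long sentences. It runs in epochs $(s,\lceil s^{3/2}\rceil]$, starting from $s=2$ after two uniform predictions. Let $Q_\vartheta$ denote the weights of a parameter vector $\vartheta=(\pi,E,T)$, divided by their sum on $\mathcal X$. At the start of an epoch, the solver computes $\hat\vartheta$ from the first $s$ rounds. The agent then runs the Online Newton Step on the losses $\ell_t(p_w)$, where
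$$p_w=Q_{\hat\vartheta}+w^\top\nabla Q_{\hat\vartheta},\qquad\|w\|\le s^{-0.45}.$$
It uses exp-concavity parameter $1$ and gradient bound $s^{0.45}/2$, and skips any update that is undefined or violates the bound. It predicts as in line 4 with $p_w$ in place of $\hat P$, or uniformly if $p_w$ is undefined. Gradients come from differentiating the inside algorithm. Both variants take time polynomial in $K$, $d$ and $L$ per round.

## 6 Analysis

Section 6.1 treats exact moments, and Section 6.2 bounds the condition numbers of a smoothed grammar. Section 6.3 adds sampling noise, and Section 6.4 bounds the regret. The supporting lemmas are in Section 6.5.

For $\kappa\ge2KdL$, we call a grammar with a prior *$\kappa$-stable* if two conditions hold. The solver's change of basis and its inverse have norm at most $\kappa$. At the exact moments, every system has a solution of norm at most $\kappa$, and its coefficient matrix has a left inverse of norm at most $\kappa$.

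### 6.1 `GrammarLeader` in the Noise-Free Setting

**Theorem 1.** *Consider a grammar in Form I with $E_0$ and $B$ invertible, and let $J=B^{-1}B^\top$. Suppose that no product of three eigenvalues of $J$, with repetition allowed, equals $-1$. Then (1)–(3) have unique solutions, and these give $P(x,\tau)$ for all $x$ and $\tau$. If $E_0$, $B$ and $I+J^{\otimes3}$ have inverses of norm at most $\kappa\ge2KdL$, then the grammar is $\kappa^C$-stable.*

*Proof.* The change of basis sends $B$ to $G^\top BG$ and $J$ to $G^{-1}JG$. So the hypotheses hold in the new basis, with $\kappa^C$ in place of $\kappa$. The claims for (1) and (3) are immediate.

For (2), put $f(x,y,z)=T(x,y)^\top Bz$. Since $B$ is invertible, $f$ determines $T$. The second bracketing is
$$x^\top B\,T(y,z)=T(y,z)^\top B^\top x=f(y,z,Jx).$$
Hence $M_3=(I+\Gamma)f$, where $(\Gamma f)(x,y,z)=f(y,z,Jx)$. Applying $\Gamma$ three times gives
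$$(\Gamma^3f)(x,y,z)=f(Jx,Jy,Jz).$$
Thus $I+\Gamma^3$ is the transpose of $I+J^{\otimes3}$, which is invertible by assumption. Therefore
$$f=(I-\Gamma+\Gamma^2)(I+\Gamma^3)^{-1}M_3 .$$
Since $\|\Gamma\|=\|J\|$, this formula also bounds the inverse. ∎

Suppose in addition that children are independent given the parent, so that $T_i=l_ir_i^\top$, and that the $l_i$ and the $r_i$ each form a basis. The recovered tensor is then
$$\sum_i(G^{-1}e_i)\otimes(G^\top l_i)\otimes(G^\top r_i).$$
A decomposition whose three factor matrices are invertible is unique up to order and scaling, and is efficiently computable [16]. A diagonal change of basis preserves the weight of every labeled tree. So in this case exact moments also give the labels, up to renaming.

### 6.2 `GrammarLeader` in the Smoothed Setting

**Theorem 2.** *Fix a prior and $\gamma\in(0,1)$, and let $\kappa=(KdL/(\sigma\gamma))^C$. With probability at least $1-\gamma$, a $\sigma$-smoothed grammar in either form is $\kappa$-stable, and every permitted rule has probability at least $1/\kappa$.*

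*Proof.* Call a quantity *bounded* if its norm is at most a fixed power of $KdL/(\sigma\gamma)$. We use polynomially many events and divide $\gamma$ among them. Each coordinate of $\xi_i$ has density at most $D$, which gives the claim about rule probabilities. Fix a category $i^*$ with $\pi_{i^*}\ge1/K$.

**Form I.** Let $H=(B+B^\top)/2$ and $S=(B-B^\top)/2$. We can move one entry of $E_0$ and restore the row sum with a binary rule. We can move one entry of $B$ through $T_{i^*}$ and restore the row sum with a word rule. So Lemma 2 shows that $E_0^{-1}$, $B^{-1}$ and $H^{-1}$ are bounded.

Let $Y=H^{-1}S$, and let $R\ge1$ be the resulting deterministic bound on $\|Y\|$. Then $J=(I+Y)^{-1}(I-Y)$. Put $\psi(z_1,z_2,z_3)=1+z_1z_2+z_1z_3+z_2z_3$. Expanding gives
$$(I+Y)^{\otimes3}(I+J^{\otimes3})=(I+Y)^{\otimes3}+(I-Y)^{\otimes3}=2\psi(Y_1,Y_2,Y_3),$$
where $Y_k$ acts as $Y$ on the $k$-th factor. By Theorem 1, it suffices to bound $\psi(Y_1,Y_2,Y_3)^{-1}$. The matrix $Y$ need not be normal, so we control both its eigenvalues and its resolvent.

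*Eigenvalues.* Let $\Sigma$ be the spectrum of $Y$ together with $0$, and let $\epsilon,h\le1/2$. For $s\in[0,h]$, consider the map $T_{i^*}\mapsto T_{i^*}-sS/\pi_{i^*}$. It preserves the row sum and $H$, and multiplies $S$, $Y$ and $\Sigma$ by $1-s$. It is affine in row $i^*$, with determinant $(1-s)^{K(K-1)/2}$. Its inverse moves entries by at most $Kh$.

Along this path, the value of $\psi$ at a triple from $\Sigma$ has the form $1+(1-s)^2a$ with $a\in\mathbb C$. Its modulus can be below $\epsilon$ only if $|a|\ge1/2$, and then only on a set of $s$ of diameter at most $4\epsilon$. Lemma 1 gives
$$\Pr\Big(\min_{\Sigma^3}|\psi|<\epsilon\Big)\le\frac{D^2Kh}{\sigma}+\frac{4(K+1)^3\epsilon}{h}.$$
Take $h=\sqrt\epsilon$. We may thus assume that $|\psi|\ge\epsilon$ on $\Sigma^3$, with $1/\epsilon$ bounded. Let $\Omega$ be the union of the discs of radius $r=\epsilon/(20R)$ around $\Sigma$. Then $|\psi|\ge\epsilon/2$ on $\overline\Omega^{\,3}$.

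*The resolvent at fixed points.* We have $(z-Y)^{-1}=(zH-S)^{-1}H$. Increasing $B(k,l)$ by one adds
$$A_{kl}=\tfrac12\big((z-1)e_ke_l^\top+(z+1)e_le_k^\top\big)$$
to $zH-S$, and
$$(z+1)A_{lk}-(z-1)A_{kl}=2z\,e_ke_l^\top .$$
So Lemma 2 bounds the resolvent at any fixed $z$ with $|z|\ge r/2$.

Let $\rho=r/(3K)$, and fix a $\rho/2$-net of the disc $|z|\le R+1$. Around each net point, place $K$ equally spaced *nodes* on a circle of radius $\rho$. There are polynomially many nodes. We may therefore assume that $\|(z-Y)^{-1}\|\le U$ at all nodes with $|z|\ge r/2$, for a bounded $U$.

*The resolvent on $\partial\Omega$.* Let $z\in\partial\Omega$, and let $z_0$ be a net point within $\rho/2$ of $z$. Every node $z'$ around $z_0$ has $|z'-z|\le r/(2K)$. Since $z$ is at distance $r$ from $\Sigma$, we get $|z'|\ge r/2$ and
$$|\det(z'-Y)|\le\big(1+\tfrac1{2K}\big)^K|\det(z-Y)|\le2|\det(z-Y)| .$$

The adjugate of $z-Y$ is a polynomial of degree less than $K$ in $(z-z_0)/\rho$. By the discrete Fourier transform, each coefficient has norm at most the largest norm of the adjugate at these nodes. As $|z-z_0|/\rho\le1/2$, its norm at $z$ is at most twice that value. Hence $\|(z-Y)^{-1}\|\le4U$.

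Finally, Cauchy's formula gives
$$\psi(Y_1,Y_2,Y_3)^{-1}=\frac1{(2\pi i)^3}\oint_{\partial\Omega}\oint_{\partial\Omega}\oint_{\partial\Omega}\frac{\bigotimes_{k=1}^3(z_k-Y)^{-1}}{\psi(z_1,z_2,z_3)}\,dz_1\,dz_2\,dz_3 .$$
The contour has length at most $2\pi r(K+1)$. So the norm is at most $(2/\epsilon)(4Ur(K+1))^3$, which is bounded.

**Form II.** Lemma 2 bounds $E_0^{-1}$, with word $d$ restoring the row sums. Condition on $E$ and change the preterminal basis.

In this basis, any single entry of $F_2$, $b$ or $c$ can be increased by one through a bounded change of one row, leaving the other entries of these three arrays fixed. We use row $i^*$ for $b$ and $c$. A rule with two phrasal children restores the row sum. Lemma 2 therefore bounds $B_0^{-1}$, and the inverses of the leading square blocks of the following matrices, for $y\in\{e_1,e_2\}$:
$$b,\quad c,\quad[b;c],\quad[F_2(y,\cdot);b],\quad[c;F_2(\cdot,y)],$$
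$$[b;F_2(e_1,\cdot);F_2(e_2,\cdot)],\quad[c;F_2(\cdot,e_1);F_2(\cdot,e_2)].$$
In particular, each has a bounded right inverse.

Lemma 2 also bounds $V^{-1}$. Indeed, $x_0$ and the $z_k$ depend only on $b$ and $c$. Increasing entry $j$ of $F_2(e_{K_1+1},e_{K_1+k})$ by one increases $V(j,k)$ by one and leaves the rest of $V$ fixed.

It follows that the phrasal change of basis and its inverse are bounded. So are all exact solutions, and the inverses in steps 1, 3 and 6.

In step 2, each inverted block is a product of two blocks from the list. For the system that determines $b$, we need a bounded right inverse for the last $K_0-K_1$ rows of the two kernel bases, placed side by side. Extend a unit vector of that dimension to a bounded $z\in\ker b$. Choose a bounded $z'$ with
$$bz'=0,\qquad F_2(e_1,z')=0,\qquad F_2(e_2,z')=F_2(e_2,z).$$
Then $z'$ and $z-z'$ lie in the two kernels. Their coefficients in the bases $[*;I]$ are their own last coordinates, which are bounded. The argument for $\ker c$ is symmetric.

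In step 4, let $F$ be $k$-linear with $k\le4$ and $\|\Lambda F\|\le1$. We show that $F$ is bounded on unit vectors. If $x_k\in\ker b$, then
$$(\Lambda F)(w,x_1,\dots,x_k)=(cw)^\top F(x_1,\dots,x_k)$$
for all $w$, so $F(x_1,\dots,x_k)$ is bounded. If instead $x_j\in\ker b$ for some $j<k$, there is one extra term. It involves $F(w,x_1,\dots,x_{k-1})$, where $x_j$ is one place closer to the end. By induction, $F$ is bounded whenever some argument lies in $\ker b$. The mirror argument does the same for $\ker c$. Since $[b;c]$ has a bounded right inverse, every unit vector is a sum of bounded vectors from the two kernels. Hence $F$ is bounded.

In step 5, suppose that the mixed blocks produce an $F_3$ of norm at most one. If $y\in\{e_1,e_2\}$ and $F_2(y,z)=0$, then $F_3(x,y,z)=T(F_2(x,y),z)$. This bounds $T(\cdot,z)$ on phrasal vectors. Every unit $z$ is a sum of two bounded vectors of this kind, so one mixed block is bounded. Subtracting its contribution and using the right inverse of $F_2(e_1,\cdot)$ bounds the other. The same right inverse handles the last block. ∎

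### 6.3 `GrammarLeader` in the Noisy Setting

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$. Run the solver on $n\ge\kappa^C\epsilon^{-2}\log(2/\delta)$ independent rounds of a $\kappa$-stable grammar with a fixed prior. With probability at least $1-\delta$,*
$$\sum_{x\in\mathcal X}\sum_\tau|\hat P(x,\tau)-P(x,\tau)|\le\epsilon .$$
*If every permitted rule has probability at least $1/\kappa$, then on the same event*
$$|\hat P(x,\tau)-P(x,\tau)|\le\epsilon P(x,\tau)\qquad\text{for all }x\in\mathcal X\text{ and all }\tau.$$
*In particular, for a $\sigma$-smoothed grammar, both bounds hold with probability at least $1-\gamma-\delta$, using time and samples polynomial in $K$, $d$, $L$, $1/\sigma$, $1/\gamma$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Let $\eta=\epsilon/\kappa^{C'}$ for a large constant $C'$. By Hoeffding's inequality and Lemma 3, the estimated parameters, mapped back to the original basis, have $\ell_1$ error at most $\eta$ in every row and in the prior.

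A leftmost derivation of a sentence in $\mathcal X$ makes at most $2L$ choices, including the root. Expand its estimated weight by writing each factor as a true value plus an error. At each step, the true values of the available choices sum to one, and the absolute errors sum to at most $\eta$. Over all derivations, the terms whose first error occurs at step $j$ therefore have absolute sum at most $\eta(1+\eta)^{2L-j}$. The total is at most $(1+\eta)^{2L}-1\le\epsilon$.

The second bound follows from Lemma 4, and the last claim from Theorem 2. ∎

The second bound says that the agent learns to parse. On every sentence in $\mathcal X$ of positive probability, its posterior over bracketings is within a factor $(1+\epsilon)/(1-\epsilon)$ of the true posterior.

### 6.4 Regret of `GrammarLeader`

**Theorem 4.** *For a $\sigma$-smoothed grammar in either form, each of the following holds for all $n\ge3$ simultaneously, with probability at least $1-\gamma$ over the perturbation.*

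*(a) For an arbitrary sequence of priors, Algorithm 1 has*
$$R(n)\le\Big(\frac{KdL\log n}{\sigma\gamma}\Big)^C .$$

*(b) For a fixed prior, the refined variant has*
$$R(n)\le CD\log n+\Big(\frac{KdL}{\sigma\gamma}\Big)^C .$$

*Proof.* (a) Apply Theorem 2 to each prior $\bar\pi_{2^j}$, with failure probability $\gamma/(j+2)^2$. We may then assume that the grammar with this prior is $\kappa_j$-stable for every $j\ge0$, where $\kappa_j=(KdL(j+2)/(\sigma\gamma))^C$.

Each $Q_t$ minimizes the expected loss of the first $t$ rounds. So induction on $n$ gives the be-the-leader inequality $\sum_t\mathbb E\ell_t(Q_t)\le\sum_t\mathbb E\ell_t(Q_n)$. Therefore
$$R(n)\le\log|\mathcal X|+\sum_{t=2}^n\sum_xP_t(x)\Big(\log\frac{Q_t(x)}{Q_{t-1}(x)}+\mathbb E\log\frac{Q_{t-1}(x)}{q_t(x)}\Big).$$
By Lemma 4, $P_t\le\kappa_0P_u$ for all $t$ and $u$. So the first logarithm is at most $\kappa_0/(t-1)$.

For the second, let $s=2^j$ be as in line 1, and let $\kappa=\kappa_j$. Let $\Delta$ collect the errors of the moments used in lines 2 and 3. Each coordinate is a centered average of at least $t/2$ independent bounded variables. Hence
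$$\mathbb E\Delta=0,\qquad\mathbb E\|\Delta\|_\infty^2\le\kappa^C/t,\qquad\mathbb E\|\Delta\|_\infty^4\le\kappa^C/t^2 .$$

At $\Delta=0$, line 2 returns the exact rules. The coefficient matrix in line 3 is that of the prior $\bar\pi_s$, and the solution is $\bar\pi_{t-1}$ in the same basis.

Fix $x$ with $Q_{t-1}(x)>0$, and let $g(\Delta)=\log(Q_{\hat\vartheta}(x)/Q_{t-1}(x))$. Lemmas 3 and 4 give an $r=\kappa^{-C}$ such that $g$ is holomorphic on $\|\Delta\|_\infty\le r$, with $|g|\le1$ and $g(0)=0$. For real $\Delta$ in this set, $\hat P$ is nonnegative, so $\operatorname{clip}(\hat P)=Q_{\hat\vartheta}$.

Cauchy's estimates along the line through $\Delta$ give $|g'(0)\Delta|\le\|\Delta\|_\infty/r$ for all $\Delta$. They also give $|g(\Delta)-g'(0)\Delta|\le2\|\Delta\|_\infty^2/r^2$ when $\|\Delta\|_\infty\le r/2$. So in every case,
$$\log\frac{Q_{t-1}(x)}{q_t(x)}\le-g'(0)\Delta+\frac{2\|\Delta\|_\infty^2}{r^2}+\frac2t+\mathbf 1\{\|\Delta\|_\infty>r/2\}\log(t|\mathcal X|).$$
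The linear term has mean zero. By the moment bounds, the rest has mean at most $\kappa_j^C/t$. Summing over $t\le n$, with $j\le\log_2n$, proves (a).

(b) Let $\kappa$ be as in Theorem 2. Let $\vartheta^*$ be the true parameters in the solver's basis, and let $Q=Q_{\vartheta^*}$. The loss in round $t$ never exceeds $\log(t|\mathcal X|)$. So, for any constant $C'$, the epochs that start before $\kappa^{C'}$ cost at most $\kappa^C$ in total.

Consider a later epoch, starting at $s$, with $C'$ large. By Hoeffding's inequality and Lemma 3, $\|\hat\vartheta-\vartheta^*\|\le s^{-0.45}$ with probability at least $1-s^{-2}$. The failures cost $O(s^{-1/2}\log(s|\mathcal X|))$ in expectation, which sums to $O(\log|\mathcal X|)$ over the epochs.

Otherwise, Lemma 4 shows that $Q_\vartheta(x)/Q(x)$ is holomorphic and at most $2$ in modulus within distance $\kappa^{-C}$ of $\vartheta^*$. Its first two derivatives near $\vartheta^*$ are therefore at most $\kappa^C$, uniformly over the support of $Q$. Every allowed $p_w$ sums to one and lies between $Q/2$ and $2Q$, so it is a distribution. The gradient bound holds, and $w^*=\vartheta^*-\hat\vartheta$ satisfies
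$$|p_{w^*}/Q-1|\le\kappa^Cs^{-0.9}\le s^{-0.8}.$$
Thus $\mathrm{KL}(Q\,\|\,p_{w^*})\le2s^{-1.6}$, and $p_{w^*}$ has expected regret $O(1)$ over the epoch.

For $\alpha$-exp-concave losses in dimension $k$, the Online Newton Step has regret $O((1/\alpha+\beta)k\log m)$ over $m\ge2$ rounds. Here $\beta$ is the gradient bound times the diameter of the domain [11, Theorem 2]. We have $\alpha=\beta=1$ and $k\le2D$, so the epoch costs $O(D\log s)$. These costs grow geometrically and sum to $O(D\log n)$. Mixing with the uniform distribution adds $O(\log n)$. ∎

For comparison, a regular family with $k$ identifiable parameters forces a leading term of $(k/2)\log n$ [20]. The leading term in (b) is of the order of the number of rules, and does not depend on $\sigma$ or $L$.

### 6.5 Technical Lemmas

**Lemma 1.** *Fix all rows but $\theta_i$. Let $\mathcal B$ be a measurable subset of the hyperplane of rows that sum to one. For $s\in[0,h]$, let $\Phi_s$ be affine bijections of this hyperplane, continuous in $s$, with $|\det\Phi_s|\le1$. Suppose that their inverses move no entry of a probability row by more than $\eta$. If $\{s:\Phi_s\theta\in\mathcal B\}$ has measure at most $\beta h$ for every $\theta$, then $\Pr(\theta_i\in\mathcal B)\le D^2\eta/\sigma+\beta$.*

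*Proof.* Except with probability $D^2\eta/\sigma$, all coordinates of $\xi_i$ are at least $\eta/\sigma$. The map $\Phi_s^{-1}$ sends the corresponding part of $\mathcal B$ into the support of $\theta_i$, and does not decrease volume. Since $\theta_i$ is uniform on its support,
$$\Pr(\theta_i\in\mathcal B)\le D^2\eta/\sigma+\Pr(\Phi_s\theta_i\in\mathcal B).$$
Now average over $s$. ∎

**Lemma 2.** *Let $M$ be a complex $k\times k$ matrix that depends on the rows. Let $v_1,\dots,v_p$ be fixed directions, each confined to one row, with zero sum and entries in $[-1,1]$. Suppose that moving by $sv_q$ adds $sA_q$ to $M$, for fixed matrices $A_q$. Suppose also that every $e_ae_b^\top$ is a combination of the $A_q$ whose absolute coefficients sum to at most $w\ge1$. Then, with probability at least $1-\gamma$,*
$$\|M^{-1}\|\le(2kpwD/(\sigma\gamma))^C .$$
*If $M$ is always symmetric, the assumption is needed only for $a=b$. The claim also holds conditionally on rows that no $v_q$ changes.*

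*Proof.* The determinant of $M+\sum_qs_qA_q$ is a nonzero polynomial in the $s_q$. So $X=M^{-1}$ exists almost surely.

Along a line in direction $v_q$, the entry $X_{ij}$ is a ratio of polynomials of degree at most $k$, with derivative $-(XA_qX)_{ij}$. The inequality
$$|(XA_qX)_{ij}|\le\lambda|X_{ij}|$$
is trivial if the numerator vanishes identically. Otherwise, the logarithmic derivative shows that it can fail only within distance $2k/\lambda$ of one of the at most $2k$ roots of the numerator and denominator. This is a set of measure at most $8k^2/\lambda$.

Apply Lemma 1 to translations along $v_q$, with $h=\eta=\lambda^{-1/2}$. The inequality then holds for all $i,j,q$, except with probability at most $pk^2(D^2/\sigma+8k^2)\lambda^{-1/2}$. Choose $\lambda$ to make this equal to $\gamma$.

On the good event, $\|Xe_be_a^\top X\|_\infty\le w\lambda\|X\|_\infty$ for all $a,b$. Let $X_{ab}$ be an entry of largest modulus. Since $(Xe_be_a^\top X)_{ab}=X_{ab}^2$, we get $\|X\|_\infty\le w\lambda$. In the symmetric case, use $(Xe_be_b^\top X)_{aa}=X_{ab}^2$ instead. ∎

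**Lemma 3.** *For a $\kappa$-stable grammar, there is an $r=\kappa^{-C}$ such that the solver's output is holomorphic in the complex moment error $\Delta$ on $\|\Delta\|_\infty\le r$. It differs from the exact output by at most $\kappa^C\|\Delta\|_\infty$. This remains true if the last system uses the moments of another prior.*

*Proof.* There is a constant number of systems, each of size at most $\kappa^C$. Their entries are polynomials of constant degree, with at most $\kappa^C$ terms, in the moments and the earlier solutions. Suppose that the claim holds for the earlier solutions. Then the next system $Ay=f$ changes holomorphically, by at most $\kappa^C\|\Delta\|_\infty$.

At $\Delta=0$, the matrix $A$ is real and $\|(A^\top A)^{-1}\|\le\kappa^2$. A Neumann series gives the claim for $(A^\top A)^{-1}A^\top f$, after shrinking $r$ by a power of $\kappa$. Using another prior in the last system changes only its right-hand side. ∎

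**Lemma 4.** *Suppose that a grammar is $\kappa$-stable and that every permitted rule has probability at least $1/\kappa$. Then the probabilities $P(x,\tau)$ under any two priors differ by a factor of at most $\kappa$. Moreover, under any prior, complex errors of size $\eta\le\kappa^{-C}$ in the solver's parameters give*
$$|\hat P(x,\tau)-P(x,\tau)|\le\kappa^C\eta\,P(x,\tau)\qquad\text{for all }x\in\mathcal X\text{ and all }\tau .$$

*Proof.* Let $i$ and $j$ be possible roots. Replacing the root $i$ of a labeled tree by $j$ changes only the top rule. Hence $F(x,\tau)_i\le\kappa F(x,\tau)_j$. This gives the first claim, and also $F(x,\tau)_i\le\kappa P(x,\tau)$.

In the original basis, the errors are at most $\eta'=\kappa^C\eta$. They affect only permitted parameters, because the change of basis respects the form. Each rule changes by a relative amount of at most $\kappa\eta'$, and a tree uses fewer than $2L$ rules. So each entry of $F(x,\tau)$ changes by a relative amount of at most $(1+\kappa\eta')^{2L}-1$. The error in the prior adds at most $K\kappa\eta'(1+\kappa\eta')^{2L}P(x,\tau)$. ∎

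## 7 Conclusions

We have shown that a hidden tree shape is no barrier to spectral learning. Smoothed grammars with a large enough vocabulary can be learned from unparsed sentences in polynomial time, together with their bracketings. They can also be predicted online with logarithmic regret for a fixed prior, and polylogarithmic regret for a changing one.

The results have limits. The estimate is a weighted grammar in another basis, the exponents are not optimized, and the solver relies on short sentences. The main open case is that of grammars with many more categories than words.
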